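\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The minimax risk of multi-class softmax function classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

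\begin{abstract}
The Natarajan dimension measures a multi-class function class through its restrictions to two labels per input, and the guarantees derived from it pay a price in the number of classes. We show that there is no such price for estimating class probabilities with a softmax output. For every class of score functions, every sample size and every label space, we determine the distribution-free minimax squared Hellinger risk up to universal constants: it is a packing radius of pairwise comparisons. In particular, the multi-class and two-class minimax risks agree up to a universal constant, and we prove the same for total variation. The class need not be bounded, convex or parametric. We apply these results to (i) decision trees and forests and (ii) neural networks with binary, linear and ReLU activations.
\end{abstract}

\section{Backgrounds}

A multi-class predictor usually assigns a score $s(x,y)$ to each label $y$ and reports probabilities proportional to $e^{s(x,y)}$. Given i.i.d.\ observations with $d$ possible labels and a class $\cS$ of scores, the standard method minimizes the cross-entropy:
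\[
\hat s=\argmin_{s\in\cS}\ \frac1n\sum_{i=1}^n\Big\{\log\sum_{y=1}^d e^{s(X_i,y)}-s(X_i,Y_i)\Big\}.
\]
The normalizing sum involves every label. Guarantees for $\hat s$ therefore tend to deteriorate with $d$, and they say little when a label is a sentence or a real vector. With two labels, only one difference of scores matters. How much harder is the general problem?

\citet{jin} bounded the Natarajan dimensions of trees, forests and neural networks, treating the networks through pairwise comparisons of their outputs, and asked whether the resulting dependence on $d$ can be sharpened. We settle the corresponding question for probability estimation, for all function classes at once and with no logarithmic loss. The general results are in Section~\ref{sec:general}. Sections~\ref{sec:tree} and~\ref{sec:nn} treat tree-based classes and neural networks, and Section~\ref{sec:proof} contains the proofs.

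\subsection{Minimax risk of softmax classes}

Let $\cX$ be a measurable space, $\cY$ a standard Borel space, and $\cS$ a nonempty class of measurable functions $s\colon\cX\times\cY\to\RR$. For measurability we take $\cS$ countable, so parameters in our examples are rational. A \emph{query} is a pair $z=(x,\nu)$, where $\nu$ is a probability measure on $\cY$ under which every $e^{s(x,\cdot)}$ is integrable. The softmax distribution $P_s(\cdot\,|\,z)$ has $\nu$-density
\[
q_s(y\,|\,z)=\frac{e^{s(x,y)}}{\int e^{s(x,y')}\,\nu(dy')}.
\]
The usual $d$-class softmax has $\nu$ uniform on $\{1,\dots,d\}$. Other choices describe known class weights, sets of admissible labels, or a base model that is tilted by a reward.

We observe i.i.d.\ pairs $(Z_i,Y_i)$ of queries and labels. An estimator, which may be randomized, returns a distribution $\hat P(\cdot\,|\,z)$ for each query. Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\TV$ be the total variation distance. For conditional distributions, $\EE h^2(P,Q)$ averages over the data and an independent test query.

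\begin{definition}\label{def:risk}
For $2\le d\le\infty$, the minimax risk of $\cS$ with $n$ observations is
\[
\cR_d(n)=\inf_{\hat P}\ \sup\ \EE h^2(P_s,\hat P).
\]
Here $Y\,|\,Z\sim P_s(\cdot\,|\,Z)$, and the supremum is over $s\in\cS$ and all distributions of queries whose $\nu$ is supported on at most $d$ labels. For $d=\infty$ there is no restriction, and $\nu$ may be continuous. We define $\cR^{\TV}_d(n)$ in the same way with $\TV$ in place of $h^2$.
\end{definition}

\subsection{Pairwise packing radius}

Like the Natarajan dimension, our complexity measure looks at two labels at a time. A \emph{comparison} is a tuple $c=(x,y,y',t)\in\cX\times\cY^2\times\RR$, and we put
\[
f_s(c)=\tanh\Big(\frac{s(x,y)-s(x,y')+t}{2}\Big).
\]
It corresponds to the query $z_c=(x,\nu_c)$ with $\nu_c\propto e^t\delta_y+\delta_{y'}$. If $y\ne y'$, then $P_s(y\,|\,z_c)=(1+f_s(c))/2$, so $f_s(c)=0$ describes a fair coin. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm.

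\begin{definition}\label{def:gamma}
The \emph{pairwise packing radius} of $\cS$ is
\[
\gamma(n)=\sup\Big\{\min_{k\ne l}\|f_{s_k}-f_{s_l}\|_\mu^2\ :\ \max_{k\le m}\|f_{s_k}\|_\mu^2\le\frac{\log m}{n}\Big\},
\]
where the supremum is over $m\ge2$, scores $s_1,\dots,s_m\in\cS$, and finitely supported probability measures $\mu$ on comparisons.
\end{definition}

This is the lower bound that Fano's inequality gives for two-class problems close to a fair coin. No normalizing constant appears in it. We will show that this lower bound is always tight.

\subsection{Related work}

The dimension of \citet{natarajan} controls the sample complexity of classification up to a factor of $\log d$ \citep{bchl}. Some dependence on $d$ is necessary, since \citet{brukhim} constructed an unlearnable class of Natarajan dimension one. The optimal realizable sample complexity is given instead by the DS dimension \citep{ds,pabbaraju}. \citet{ds} also obtained classification guarantees free of $d$ for linear scores. Margin bounds for other score classes, such as those of \citet{cortes} and \citet{lei}, depend on the scale of the scores and in general on the size of the output.

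The description of minimax rates through entropy goes back to \citet{lecam}, \citet{birge} and \citet{yb}. For an unknown input distribution, \citet{rst} studied bounded regression, and \citet{bfr} obtained Kullback--Leibler rates for conditional densities up to logarithmic factors. The latter use the Hellinger entropy of the normalized densities, which can grow with $d$ while $\gamma(n)$ stays small (see Remark~\ref{rmk:proper}). \citet{bc} proved a Hellinger oracle inequality for VC-subgraph regression functions in one-parameter exponential families, which include two-class logistic regression. To our knowledge, a constant-factor formula for the risk in Definition~\ref{def:risk}, valid for every class, is new even for $d=2$.

Our proof uses several earlier ideas. Comparing an observed label with a sampled alternative to cancel the normalizing constant goes back to \citet{mcfadden}, and underlies the ranking form of noise-contrastive estimation \citep{gh,mc}. The accuracy of that method depends on the sampling distribution, and our main task is to learn a good one. For this we count large likelihood ratios, as in the tournaments of \citet{coverage}. We then adapt the leave-one-out analysis of bagging that \citet{montasser} and \citet{hs} developed for robust binary classification. The comparison of retained and omitted observations in Step~2 below follows the latter paper. Our aggregation rule is an analogue of a maximal lottery \citep{fishburn}. We also use offset symmetrization \citep{lrs} and complexity penalization \citep{barroncover}.

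\section{General function class}\label{sec:general}

Throughout, $C$ is a positive universal constant whose value may change between occurrences. Our main theorem determines the minimax risk of every softmax class.

\begin{theorem}\label{thm:main}
For every class $\cS$, every $n\ge1$ and every $2\le d\le\infty$,
\[
C^{-1}\gamma(n)\le\cR_2(n)\le\cR_d(n)\le C\gamma(n).
\]
Moreover, there is an estimator such that, for every distribution of $(Z,Y)$ with conditional distribution $P^*$,
\begin{equation}\label{eq:oracle}
\EE h^2(P^*,\hat P)\le C\Big\{\inf_{s\in\cS}\EE h^2(P^*,P_s)+\gamma(n)\Big\}.
\end{equation}
\end{theorem}

Thus any bound on $\cR_2(n)$, proved by any method, holds up to a universal constant for every label space and extends to misspecified models. The same reduction to two classes holds for total variation. It needs a separate argument, because the inequality $\TV^2\le 2h^2$ need not be tight.

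\begin{theorem}\label{thm:tv}
For every class $\cS$, every $n\ge1$ and every $2\le d\le\infty$,
\[
\cR_2^{\TV}(n)\le\cR_d^{\TV}(n)\le C\,\cR_2^{\TV}(n).
\]
\end{theorem}

The usual complexity measures of scalar function classes now give multi-class bounds directly. Let $v(\cS)$ be the VC dimension of the binary functions $c\mapsto\ind\{f_s(c)>0\}$. This is the pseudo-dimension of the differences $s(x,y)-s(x,y')$. With independent uniform signs $\sigma_i$, let
\[
\mathrm{Rad}_n(\cS)=\sup_{(x_i,y_i)_{i\le n}}\EE\sup_{s\in\cS}\frac1n\sum_{i=1}^n\sigma_is(x_i,y_i).
\]

\begin{proposition}\label{prop:bounds}
The following hold for every label space.
\begin{enumerate}
\item[(a)] If $v(\cS)\le v$ with $v\ge1$, then $\cR_\infty(n)\le C\frac vn\log(e+\frac nv)$ and $\cR^{\TV}_\infty(n)\le C\sqrt{v/n}$.
\item[(b)] Let $A,\alpha>0$. Suppose that, for every $\epsilon>0$ and every finitely supported probability measure on $\cX\times\cY$, each $\epsilon$-separated subset of $\cS$ in $L_2$ has log-cardinality at most $(A/\epsilon)^\alpha$. Then $\cR_\infty(n)\le C(A^\alpha/n)^{2/(2+\alpha)}$.
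\item[(c)] If $\cS$ is uniformly bounded, then $\cR_\infty(n)\le C\,\mathrm{Rad}_n(\cS)$, with $C$ independent of the bound.
\end{enumerate}
\end{proposition}

Part (a) and \eqref{eq:oracle} extend the expected-risk bound of \citet{bc} for logistic regression from two labels to any label space. Part (b) gives the classical nonparametric rate for every $\alpha$, including the range $\alpha\ge2$ in which entropy integrals diverge.

\begin{remark}\label{rmk:proper}
Theorem~\ref{thm:main} fails for cross-entropy minimization, and for every estimator of the form $P_{\hat s}$ with $\hat s\in\cS$. We adapt an example of \citet{ds}. Let $\cX=\{1,\dots,4n\}$, and let the labels be $0$ and the subsets $A\subset\cX$ of size $2n$, with $\nu$ uniform. Put $s_A(x,0)=0$, put $s_A(x,A)=\beta$ for $x\in A$, and let all other scores be $-\beta$. A comparison takes the same value for all but two of the $s_A$. Hence $m$ comparisons have at most $2m+1$ sign patterns, $v(\cS)\le2$, and $\cR_\infty(n)\le C\log(en)/n$.

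Now draw $A$ uniformly and let $X$ be uniform on $A^c$. As $\beta\to\infty$, all observed labels are $0$ with probability tending to one. Given the observed inputs, each point of $\cX$ lies in $A^c$ with probability at least $1/3$. The loss of $P_{s_{\hat A}}$ tends to one on $\hat A\cap A^c$, so its risk is at least $1/4$ for large $\beta$. Since $d\le2^{4n}$, such estimators need of order $\log d$ observations.
\end{remark}

\begin{remark}
The results are statistical: our estimator is not computationally efficient and its constant is large. The lower bounds use the freedom to choose $\nu$, so for one prescribed $\nu$ the theorems give upper bounds only. The offsets $t$ arise even with uniform $\nu$ once the number of labels is unrestricted, because listing a label $k$ times has the effect of adding $\log k$ to its score.
\end{remark}

\section{Tree-based function class}\label{sec:tree}

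Let $\cX=\RR^p$ and let $\cY$ be countable. As in \citet{jin}, a depth-$L$ tree has $2^{L-1}$ leaves, and each internal node compares one feature with a threshold. We give each leaf $\ell$ a class $k_\ell$ and a weight $w_\ell$. The score of the tree is $w_\ell\ind\{y=k_\ell\}$, where $\ell$ is the leaf reached by $x$. Let $\cS^{\rm forest}_{L,T}$ consist of the sums of $T$ such scores. With unit weights, the highest score belongs to the plurality vote of the forest.

\begin{theorem}\label{thm:forest}
Let $v=T2^L(L+\log(pT))$. The class $\cS^{\rm forest}_{L,T}$, with unrestricted weights, satisfies $\cR_\infty(n)\le Cv\log(en)/n$ and $\cR^{\TV}_\infty(n)\le C\sqrt{v/n}$.
\end{theorem}

We next allow any number of trees. Let $\cS^{\rm avg}_{L,B}$ consist of $B$ times the averages of finitely many depth-$L$ tree scores with weights in $[-1,1]$.

\begin{theorem}\label{thm:avg}
The class $\cS^{\rm avg}_{L,B}$ satisfies $\cR_\infty(n)\le CB\sqrt{2^L\log(2pn)/n}$.
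\end{theorem}

The dimension bounds of \citet{jin} for forests grow with both $\log d$ and $T$. Neither theorem above involves $d$, and the second does not involve $T$.

\section{Neural network function class}\label{sec:nn}

Let $\cS^{\rm net}_{W,p}$ be a class of scores indexed by $W$ weights. For each $(x,y)$, the score is computed by a fixed feed-forward network with at most $p$ connections, each carrying one of the $W$ weights. The activations are binary, linear or ReLU. The inputs and the structure of this network may depend on $(x,y)$ in any fixed measurable way.

\begin{theorem}\label{thm:nn}
The class $\cS^{\rm net}_{W,p}$, with unrestricted weights and inputs, satisfies $\cR_\infty(n)\le CWp\log(en)/n$ and $\cR_\infty^{\TV}(n)\le C\sqrt{Wp/n}$.
\end{theorem}

The networks of \citet{jin} have $p$ hidden weights and separate output weights for each class. There $W\le p(1+d)$ and each score uses at most $2p$ connections, so the complexity term is $O(dp^2)$, as in that paper. Theorem~\ref{thm:nn} shows that $d$ enters only through the number of weights. If the label is instead an input to a single network with $p$ weights, as in an energy-based model, the term is $O(p^2)$ even for continuous labels. This is the order of the binary VC bound in \citet{sontag}.

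\section{Technical proofs}\label{sec:proof}

We fix $n$ and write $\gamma=\gamma(n)$, $\Gamma=n\gamma$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and the $\sigma_i$ are independent uniform signs. We identify a density with its distribution. Whenever we select from a countable set, we take the first admissible element in a fixed enumeration, which makes the selection measurable.

\subsection{Auxiliary lemmas}

We use the triangle inequality for $h$, the convexity of $h^2$, and $h^2\le\TV\le\sqrt2\,h$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives
\begin{equation}\label{eq:change}
\EE_Pg\le2\EE_Qg+4h^2(P,Q)\qquad\text{for }0\le g\le1 .
\end{equation}
For $a,b>0$ put $F(a,b)=(a-b)/(a+b)$. This function depends only on $a/b$. It is increasing and concave in $a$, and decreasing and convex in $b$. Given a query $z=(x,\nu)$ and an everywhere positive $\nu$-density $R$, define $c_R(y,y')=(x,y,y',\log(R(y')/R(y)))$. The normalizing constant cancels in the identity
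\begin{equation}\label{eq:cancel}
f_s(c_R(y,y'))=F(u(y),u(y')),\qquad u=q_s(\cdot\,|\,z)/R .
\end{equation}
If $q$ is a positive density, $u=q/R$, and $U,U'\sim R$ are independent, then
\begin{equation}\label{eq:moment}
R(u\le\tfrac14)\le8h^2(q,R),\qquad \EE F(u(U),u(U'))^2\le8h^2(q,R).
\end{equation}
Both follow from $\EE(\sqrt{u(U)}-1)^2=2h^2(q,R)$. For the second, apply Cauchy--Schwarz to $a-b=b(a-1)-a(b-1)$ to get
\[
F(a^2,b^2)^2\le\frac{2(a-b)^2}{a^2+b^2}\le2(a-1)^2+2(b-1)^2 .
\]

In Lemmas~\ref{lem:net}--\ref{lem:reg} we assume $\Gamma\ge1/2$. On a finite list of comparisons, we view $f_s$ as a vector.

\begin{lemma}\label{lem:net}
Given $N$ comparisons and $\kappa>0$ with $\kappa N\le n$, there is a finite set $\cG\subset[-1,1]^N$ such that $\sum_{g\in\cG}e^{-2\kappa\|g\|^2}\le2$ and $\min_{g\in\cG}\|f_s-g\|^2\le\Gamma/\kappa$ for all $s\in\cS$.
\end{lemma}

\begin{proof}
Choose greedily a maximal subset $\cG$ of $\{f_s\}$ whose squared pairwise distances exceed $\Gamma/\kappa$. It is finite. List it as $g_1,g_2,\dots$ in order of nondecreasing norm. Let $\mu$ put mass $\kappa/n$ on each listed comparison and the remaining mass on some $(x_0,y_0,y_0,0)$, where every $f_s$ vanishes. The squared $\mu$-distances within $\cG$ exceed $\gamma$. For $j\ge2$, the family $g_1,\dots,g_j$ must therefore violate the constraint in Definition~\ref{def:gamma}, which means $\kappa\|g_j\|^2>\log j$. The sum is thus at most $\sum_jj^{-2}\le2$.
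\end{proof}

\begin{lemma}\label{lem:offset}
Let $m\le n$.
\begin{enumerate}
\item[(a)] For any comparisons $c_1,\dots,c_m$, we have $\EE\sup_s\sum_i\sigma_if_s(c_i)\le m/64+C\Gamma$.
\item[(b)] Let $\beta\in(0,1]$, and let $\varphi\colon[-1,1]^M\to[0,1]$ be $1$-Lipschitz with $\varphi(0)=0$. For any comparisons $(c_{ij})_{i\le m,j\le M}$, the vectors $f_{s,i}=(f_s(c_{ij}))_{j\le M}$ satisfy
\[
\EE\sup_s\sum_{i=1}^m\big\{\sigma_i\varphi(f_{s,i})^2-\beta\|f_{s,i}\|^2\big\}\le C_{M,\beta}\,\Gamma,
\]
where $C_{M,\beta}$ depends only on $M$ and $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\cG$ from Lemma~\ref{lem:net} with $\kappa\le\epsilon^2/4$. For any vectors $a(g)\in\RR^m$ with $\|a(g)\|\le\|g\|$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
\begin{equation}\label{eq:max}
\EE\max_{g\in\cG}\Big\{\sum_i\sigma_ia_i(g)-\epsilon\|g\|^2\Big\}\le\frac1\epsilon\log\sum_{g\in\cG}e^{-\epsilon^2\|g\|^2/2}\le\frac1\epsilon .
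\end{equation}
Below, $g$ is a point of $\cG$ nearest to $f=f_s$.

For (a), take $\epsilon=1/128$, $\kappa=\epsilon^2/4$ and $a(g)=g$. The claim follows from \eqref{eq:max}, $\|g\|^2\le m$, and $\sum_i|f_i-g_i|\le\sqrt{m\Gamma/\kappa}\le\epsilon m+C\Gamma$.

For (b), take $\epsilon=\beta/4$, $\kappa=\min(1/M,\epsilon^2/4)$ and $a_i(g)=\varphi(g_i)^2\le\|g_i\|$. We have
\[
|\varphi(f_i)^2-\varphi(g_i)^2|\le\|f_i-g_i\|\big(2\|g_i\|+\|f_i-g_i\|\big)\le\epsilon\|g_i\|^2+(1+1/\epsilon)\|f_i-g_i\|^2
\]
and $\beta\|f\|^2\ge2\epsilon\|g\|^2-\|f-g\|^2$. So the supremum in (b) exceeds the maximum in \eqref{eq:max} by at most $(2+1/\epsilon)\Gamma/\kappa$.
\end{proof}

The next lemma estimates comparisons that are already close to fair coins.

\begin{lemma}\label{lem:reg}
Let $\kappa\in(0,1]$. There is a randomized rule which, from $n-1$ i.i.d.\ copies of a comparison $c$ and a response $\xi\in\{\pm1\}$, returns a $[-1,1]$-valued function $\hat f$ with the following property. For every distribution of $(c,\xi)$ and every $s\in\cS$, with $f^*(c)=\EE[\xi\,|\,c]$ and an independent test comparison $c$,
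\[
\EE(\hat f(c)-f_s(c))^2\le C\big\{\EE(f^*(c)-f_s(c))^2+\kappa\,\EE f_s(c)^2+\gamma/\kappa\big\}.
\]
\end{lemma}

\begin{proof}
Insert the test comparison at a uniformly random position $j$ among the training comparisons, and take $\cG$ from Lemma~\ref{lem:net} for the resulting list $c_1,\dots,c_n$. For $A\subseteq[n]$, let $\hat g_A$ minimize $\sum_{i\in A}(\xi_i-g_i)^2+8\kappa\|g\|^2$ over $\cG$. Draw $A$ uniformly among the subsets of $[n]\setminus\{j\}$ and return the $j$-th coordinate of $\hat g_A$.

Including the unobserved test response, the $n$ pairs are i.i.d.\ and independent of $(j,A)$. The pair $(j,A)$ is uniform on $[n]\times2^{[n]}$ conditioned on $j\notin A$, an event of probability $1/2$. Hence
\[
\EE(\hat f(c)-f^*(c))^2\le\frac2n\,\EE\|\hat g_A-f^*\|^2,
\]
where $A$ is now uniform among all subsets of $[n]$.

Condition on the comparisons. Put $D(g)=\sum_{i\in A}\{(\xi_i-g_i)^2-(\xi_i-f^*_i)^2\}$ and $b_i=g_i-f_i^*\in[-2,2]$. By Hoeffding's lemma,
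\[
\EE e^{-D(g)/4}\le\prod_i\frac{1+e^{-b_i^2/8}}2\le e^{-\|g-f^*\|^2/32}.
\]
Thus $\EE\sum_{g}\exp\{\|g-f^*\|^2/32-D(g)/4-2\kappa\|g\|^2\}\le2$. Jensen's inequality and the minimality of $\hat g_A$ give, for each fixed $g\in\cG$,
\[
\EE\|\hat g_A-f^*\|^2\le8\,\EE\big[D(\hat g_A)+8\kappa\|\hat g_A\|^2\big]+32\log2\le4\|g-f^*\|^2+64\kappa\|g\|^2+23 .
\]
Take $g$ nearest to $f_s$, and use the triangle inequality and $\Gamma\ge1/2$.
\end{proof}

We also need to merge several densities into one against which no label wins almost all comparisons.

\begin{lemma}\label{lem:merge}
For everywhere positive $\nu$-densities $q_1,\dots,q_k$, there is an everywhere positive $\nu$-density $R$ such that
\begin{enumerate}
\item[(i)] $h^2(R,P)\le\frac{256}k\sum_jh^2(q_j,P)$ for every distribution $P$;
\item[(ii)] $\frac1k\sum_j\EE_{U\sim R}F(u_j(y),u_j(U))\le\frac78$ for every $y\in\cY$, where $u_j=q_j/R$.
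\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar q=\frac1k\sum_jq_j$ and $\lambda=\frac1k\sum_jh^2(q_j,\bar q)$. If $\lambda\le1/64$, take $R=\bar q$. Convexity gives (i). Also $F(a,b)\le F(a,\frac14)+2\cdot\ind\{b\le\frac14\}$, and the numbers $u_j(y)$ average to one. By concavity and \eqref{eq:moment}, the left side of (ii) is at most $F(1,\frac14)+16\lambda\le\frac35+\frac14<\frac78$.

Suppose that $\lambda>1/64$. Since $\lambda\le\frac4k\sum_jh^2(q_j,P)$ for all $P$, every $R$ satisfies (i). For $a\in\RR^k$, let $m_a(y)$ be the $\lceil k/2\rceil$-th smallest of the numbers $e^{a_j}q_j(y)$, and let $R_a=m_a/\int m_a\,d\nu$. If $b$ is the $\lceil k/2\rceil$-th smallest of the $e^{a_j}$, then $b\min_jq_j\le m_a\le b\max_jq_j$. So every $R_a$ is dominated by the integrable function $\max_jq_j/\int\min_jq_j\,d\nu$. Consequently the functions
\[
g_j(a)=\EE_{U\sim R_a}\min\{1,\ e^{a_j}q_j(U)/m_a(U)\}
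\]
are continuous, and for some $D>0$ we have $R_a(q_l>e^Dq_j)\le1/6$ for all $j,l,a$. By the definition of $m_a$, the average of the $g_j(a)$ is at least $1/2$.

Map $a\in[0,D]^k$ to the projection of $(a_j+\frac13-g_j(a))_{j\le k}$ onto $[0,D]^k$. By Brouwer's theorem, this map has a fixed point $a$. Pick $l$ with $g_l(a)\ge1/2$, which forces $a_l=0$. If $g_j(a)<1/3$ for some $j$, then $a_j=D$. In that case $e^{a_j}q_j\ge e^{a_l}q_l$ outside a set of $R_a$-probability at most $1/6$, so $g_j(a)\ge g_l(a)-1/6\ge1/3$, a contradiction. Hence all $g_j(a)\ge1/3$. By continuity we can select a rational $a$ with all $g_j(a)>1/4$, and we set $R=R_a$.

Fix $y$. At least half of the indices satisfy $e^{a_j}q_j(y)\le m_a(y)$. For these, with $w=e^{a_j}q_j(U)/m_a(U)$,
\[
1-F(u_j(y),u_j(U))\ge1-F(1,w)=\frac{2w}{1+w}\ge\min(1,w).
\]
The average of $1-F$ in (ii) is therefore at least $\frac12\cdot\frac14$.
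\end{proof}

Finally, constant factors in the sample size can be absorbed. Fix a query $z_0=(x_0,\delta_{y_0})$ with only one possible label.

\begin{lemma}\label{lem:dilute}
For either loss and any estimator using $3n$ observations, there is an estimator using $n$ observations whose risk under any distribution $\PP$ is at most $12$ times the risk of the former under $\PP'=\frac16\PP+\frac56\delta_{(z_0,y_0)}$.
\end{lemma}

\begin{proof}
Simulate $3n$ draws from $\PP'$ by tossing coins that decide which draws come from $\PP$. By Markov's inequality, at most $n$ do so with probability at least $1/2$. Draw the coins conditionally on this event, and run the given estimator. The conditioning at most doubles its risk under $\PP'$. Testing under $\PP$ costs a further factor of at most $6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Clearly $\cR_2(n)\le\cR_d(n)\le\cR_\infty(n)$. It remains to prove the lower bound and \eqref{eq:oracle}.

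\paragraph{Lower bound.}
Take $\mu,s_1,\dots,s_m$ as in Definition~\ref{def:gamma}, with smallest squared distance $\delta^2>0$. Let $Z=z_c$ with $c\sim\mu$ with probability $1/32$, and $Z=z_0$ otherwise. Let $\PP_k$ be the distribution of the sample under $s_k$, and $\PP_0$ its distribution when two-label queries are answered by fair coins. Bounding the Kullback--Leibler divergence of each response by its chi-square divergence gives
\[
\mathrm{KL}(\PP_k\|\PP_0)\le n\|f_{s_k}\|^2_\mu/32\le(\log m)/32 .
\]
Any guess of a uniformly random $k$ is then wrong with probability at least $1/3$. For $m\ge3$ this is Fano's inequality, since $1-\frac1{32}-\frac{\log2}{\log3}>\frac13$. For $m=2$, Pinsker's inequality gives $\TV(\PP_1,\PP_2)\le1/4$.

Given $\hat P$, put $\hat f(c)=2\hat P(y\,|\,z_c)-1$ if $y\ne y'$, and $\hat f(c)=\tanh(t/2)$ otherwise. Then $(\hat f(c)-f_s(c))^2$ is at most $8h^2(P_s,\hat P)$ at $z_c$. Guessing the $f_{s_k}$ nearest to $\hat f$ shows that $\EE_k\|\hat f-f_{s_k}\|_\mu^2\ge\delta^2/12$ for some $k$. Hence $\cR_2(n)\ge\gamma/3072$.

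\paragraph{Upper bound when $\Gamma<1/2$.}
Fix $s,s'\in\cS$ and $(x,y,y')$, and choose $t$ so that $f_s(c)=0$. Put $b=f_{s'}(c)$. If $b\ne0$, give $c$ mass $\min\{1,\log2/(nb^2)\}$ and put the remaining mass on $(x_0,y_0,y_0,0)$. Definition~\ref{def:gamma} with $m=2$ yields $\gamma\ge\min\{b^2,(\log2)/n\}$, so $b^2\le\gamma<1/2$. Thus the oscillation of $s'(x,\cdot)-s(x,\cdot)$ is at most $2\operatorname{artanh}\sqrt\gamma$, and
\begin{equation}\label{eq:degenerate}
|\log(q_s/q_{s'})|\le2\operatorname{artanh}\sqrt\gamma<2
\end{equation}
at every query. It follows that $h^2(P_s,P_{s'})\le\frac12\int(q_s+q_{s'})F(q_s,q_{s'})^2d\nu\le\gamma$. Any fixed $P_{s'}$ then satisfies \eqref{eq:oracle}.

\paragraph{Upper bound when $\Gamma\ge1/2$.}
We show how to improve an arbitrary estimator. Fix an integer $M\ge16$, and set
\[
\eta=1200/M,\qquad K_0=8M^2,\qquad K=31K_0 .
\]
Constants $C_M$ may depend on $M$, while constants $C$ do not. Split $3n$ observations into three blocks of size $n$, and let $\tilde P$ be any estimator computed from the first block. For the analysis, fix the distribution of the data and any $s\in\cS$, and write
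\[
\rho=\gamma+\EE h^2(P^*,P_s),\qquad\tilde\rho=\EE h^2(P_s,\tilde P).
\]
Steps 1--4 construct an estimator $\hat P$, without knowledge of $s$ or of the distribution, such that
\begin{equation}\label{eq:improve}
\EE h^2(P_s,\hat P)\le\frac CM\,\tilde\rho+C_M\,\rho .
\end{equation}

\paragraph{Step 1: large likelihood ratios are uniformly rare.}
Let $(Z_i,Y_i)_{i\le n}$ be the second block, and let $h_i^2$ denote squared Hellinger distance at the query $Z_i$. For $A\subseteq[n]$ and $s_1,s_2\in\cS$, define
\begin{align*}
V_A(s_1,s_2)&=\big|\{i\in A: q_{s_2}(Y_i\,|\,Z_i)>K_0\,q_{s_1}(Y_i\,|\,Z_i)\}\big|,\\
S_A(s_1)&=\sup_{s_2\in\cS}\Big\{V_A(s_1,s_2)-\eta\sum_{i\in A}h_i^2(P_{s_1},P_{s_2})\Big\}\in[0,n].
\end{align*}
We claim that
\begin{equation}\label{eq:surplus}
\EE S_A(s)\le C_M\,n\rho\qquad\text{for every }A\subseteq[n].
\end{equation}
Condition on the queries, and draw independent labels $U_{i1},\dots,U_{iM}\sim P_s(\cdot\,|\,Z_i)$. For $s'\in\cS$, put $r_i=q_{s'}(\cdot\,|\,Z_i)/q_s(\cdot\,|\,Z_i)$ and $f_{s',i}=\big(F(r_i(Y_i),r_i(U_{ij}))\big)_{j\le M}$. By \eqref{eq:cancel} with $R=q_s(\cdot\,|\,Z_i)$, these are values of $f_{s'}$ at comparisons that do not depend on $s'$. Define
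\[
\varphi(f)=\max\Big\{\frac{\|f\|}{M^2},\ \min_jf_j-1+\frac3{2M}\Big\},\qquad\psi_i(s')=\varphi(f_{s',i})^2 .
\]
The function $\varphi$ satisfies the assumptions of Lemma~\ref{lem:offset}(b).

First, $\psi_i$ detects large ratios. By Markov's inequality, $\max_jr_i(U_{ij})\le2M$ with probability at least $1/2$. If also $r_i(Y_i)>K_0$, then every coordinate of $f_{s',i}$ exceeds $F(4M,1)>1-1/(2M)$, and so $\psi_i(s')\ge M^{-2}$. Therefore
\begin{equation}\label{eq:detect}
V_A(s,s')\le2M^2\sum_{i\in A}\EE_U\psi_i(s').
\end{equation}

Second, $\psi_i$ has a small mean. Write $H_i=h_i^2(P_s,P_{s'})$, and suppose for the moment that $Y_i\sim P_s(\cdot\,|\,Z_i)$. The second term in $\varphi$ is at most $3/(2M)$, and it is positive only if $r_i(Y_i)>M\max_jr_i(U_{ij})$. This requires one of two events.
\begin{itemize}
\item $r_i(Y_i)>M/4$. This has probability at most $2H_i/(\sqrt M/2-1)^2\le32H_i/M$.
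\item $r_i(U_{i1})\le1/4$ and $r_i(Y_i)>\max_{j\ge2}r_i(U_{ij})$. By \eqref{eq:moment}, independence and exchangeability, this has probability at most $8H_i/M$.
\end{itemize}
Since $\EE\|f_{s',i}\|^2\le8MH_i$ by \eqref{eq:moment}, the mean of $\psi_i(s')$ is at most $(8+90)H_i/M^3$. Under the actual distribution of $Y_i$, \eqref{eq:change} gives
\begin{equation}\label{eq:mean}
\EE\psi_i(s')\le196H_i/M^3+4h_i^2(P^*,P_s).
\end{equation}

Third, we symmetrize. Let $\psi_i'$ be an independent copy of the process $\psi_i$. Using $\psi_i-3\psi_i'=2(\psi_i-\psi_i')-(\psi_i+\psi_i')$, we obtain
\begin{align*}
\EE\sup_{s'}\sum_{i\in A}(\psi_i-3\EE\psi_i)
&\le\EE\sup_{s'}\sum_{i\in A}\{2\sigma_i(\psi_i-\psi_i')-\psi_i-\psi_i'\}\\
&\le4\,\EE\sup_{s'}\sum_{i\in A}(\sigma_i\psi_i-\psi_i/2)\ \le\ C_M\Gamma .
\end{align*}
The last inequality is Lemma~\ref{lem:offset}(b) with $\beta=1/(2M^4)$, since $\psi_i\ge\|f_{s',i}\|^2/M^4$. Together with \eqref{eq:detect}, \eqref{eq:mean} and $6\cdot196\le1200$, this bounds the conditional mean of $S_A(s)$ by $C_M\Gamma+24M^2\sum_ih_i^2(P^*,P_s)$. Averaging over the queries proves \eqref{eq:surplus}.

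\paragraph{Step 2: a reference density.}
Put $J(s')=\sum_{i=1}^nh_i^2(P_{s'},\tilde P)$, which uses no labels from the second block. Let $\hat s_A$ minimize $S_A+2\eta J$ over $\cS$ to within $1$, and set $\Xi_A=S_A(s)+2\eta J(s)+1$. Then
\begin{equation}\label{eq:fit}
J(\hat s_A)\le\frac{\Xi_A}{2\eta},\qquad
V_A(\hat s_A,s)\le S_A(\hat s_A)+2\eta J(\hat s_A)+2\eta J(s)\le2\,\Xi_A ,
\end{equation}
and $\EE\,\Xi_A\le n(2\eta\tilde\rho+C_M\rho)$ by \eqref{eq:surplus}.

Let $R_i$ be obtained by applying Lemma~\ref{lem:merge} to the $2^{n-1}$ densities $q_{\hat s_A}(\cdot\,|\,Z_i)$ with $A\subseteq[n]\setminus\{i\}$. It does not use $Y_i$. We define $R(\cdot\,|\,z)$ to be $R_n$ computed with $Z_n=z$. Each $R_i$ is obtained by this same rule, with observation $i$ as the test point and the others as training data. Hence, for an independent pair $(Z,Y)$, the triple $(R(\cdot\,|\,Z),Z,Y)$ has the same distribution as each $(R_i,Z_i,Y_i)$.

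Let $A$ now be a uniformly random subset of $[n]$. By Lemma~\ref{lem:merge}(i),
\[
\sum_ih_i^2(R_i,P_s)\le512\,\EE_A\sum_ih_i^2(P_{\hat s_A},P_s)\le1024\,\EE_A[J(\hat s_A)+J(s)].
\]
With \eqref{eq:fit}, this gives
\begin{equation}\label{eq:close}
\EE h^2(P_s,R)\le C\tilde\rho+C_M\rho .
\end{equation}

We next show that $R$ rarely underestimates $q_s$ by more than the factor $K$. Condition on the first two blocks, and let $I=\{i:q_s(Y_i\,|\,Z_i)>KR_i(Y_i)\}$. For $i\in I$, draw $U_i\sim R_i$ independently of $A$, and put $c_i=c_{R_i}(Y_i,U_i)$. Let $\sigma_i=1$ if $i\in A$ and $\sigma_i=-1$ otherwise. Lemma~\ref{lem:merge}(ii) and \eqref{eq:cancel} give
\[
\EE[f_{\hat s_A}(c_i)\,|\,i\notin A]\le7/8 .
\]
If instead $i\in A\cap I$ and $i$ is not counted by $V_A(\hat s_A,s)$, then $u=q_{\hat s_A}(\cdot\,|\,Z_i)/R_i$ satisfies $u(Y_i)>31$ and $\EE_Uu(U_i)=1$. By convexity, $\EE_Uf_{\hat s_A}(c_i)\ge F(31,1)=15/16$. The remaining terms are at least $-1$. Therefore
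\[
\frac{|I|}2\Big(\frac{15}{16}-\frac78\Big)-2\,\EE_AV_A(\hat s_A,s)\le\EE_{A,U}\sum_{i\in I}\sigma_if_{\hat s_A}(c_i)\le\frac{|I|}{64}+C\Gamma .
\]
The last inequality is Lemma~\ref{lem:offset}(a), which applies because $I$ and the $c_i$ do not depend on $A$. Thus $|I|\le256\,\EE_A\Xi_A+C\Gamma$. Taking expectations and dividing by $n$,
\begin{equation}\label{eq:cover}
\PP\big(q_s(Y\,|\,Z)>KR(Y\,|\,Z)\big)\le\frac CM\,\tilde\rho+C_M\rho .
\end{equation}

At a given query, define for a density $q$
\[
\tau(q)=\int q\,\ind\{q/R\notin[1/K,K]\}\,d\nu .
\]
The part of $\tau(q_s)$ where $q_s/R>K$ is controlled by \eqref{eq:cover} and \eqref{eq:change}. The other part is at most $K^{-1}R(q_s/R<1/K)\le8h^2(P_s,R)/K$ by \eqref{eq:moment}. Using \eqref{eq:close}, we conclude that
\begin{equation}\label{eq:tau}
\EE\tau(q_s)\le\frac CM\,\tilde\rho+C_M\rho .
\end{equation}

\paragraph{Step 3: learning comparisons against the reference.}
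Condition on the first two blocks. For each $(Z,Y)$ in the third block, draw $U\sim R(\cdot\,|\,Z)$ and an independent uniform sign $\xi$. Set $c=c_R(Y,U)$ if $\xi=1$, and $c=c_R(U,Y)$ otherwise. Let $\hat f$ be the output of Lemma~\ref{lem:reg} on $n-1$ of these pairs, with $\kappa=K^{-6}$.

Let $\PP^*$ be the distribution of $(c,\xi)$, and let $\PP^s$ be its distribution when $Y$ is drawn from $P_s$ instead. Under $\PP^s$, given $Z$, the ordered pair of labels in $c$ has density $(u(y)+u(y'))/2$ with respect to $R\otimes R$, where $u=q_s/R$. The conditional mean of $\xi$ is $F(u(y),u(y'))=f_s(c)$.

Data processing gives $h^2(\PP^*,\PP^s)\le\rho$, and the same bound holds for the marginals of $c$. By the triangle inequality, the squared Hellinger distance between the two conditional distributions of $\xi$ has $\PP^*$-mean at most $4\rho$. Hence $\EE^*(f^*-f_s)^2\le32\rho$. Moreover, \eqref{eq:change} and \eqref{eq:moment} give
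\[
\EE^*f_s^2\le2\,\EE^sf_s^2+4\rho\le40\,\EE_Zh^2(P_s,R)+4\rho .
\]
At a given query, define for a positive density $q$, with $w=q/R$,
\[
\Lambda(q)=\iint\frac{w(y)+w(y')}2\Big(F(w(y),w(y'))-\hat f(c_R(y,y'))\Big)^2R(dy)R(dy').
\]
By \eqref{eq:change}, $\EE_Z\Lambda(q_s)=\EE^s(\hat f-f_s)^2\le2\EE^*(\hat f-f_s)^2+16\rho$. Lemma~\ref{lem:reg} and \eqref{eq:close} now yield
\begin{equation}\label{eq:lambda}
\EE\Lambda(q_s)\le CK^{-6}\tilde\rho+C_M\rho .
\end{equation}

\paragraph{Step 4: from comparisons to a distribution.}
Fix a query and put $\Phi=4K^5\Lambda+2\tau$. We claim that any two positive densities $q,\bar q$ satisfy
\begin{equation}\label{eq:recover}
h^2(q,\bar q)\le\Phi(q)+\Phi(\bar q).
\end{equation}
Let $u=q/R$, $w=\bar q/R$ and $E=\{1/K\le\max(u,w)\le K\}$. Splitting $E^c$ according to which density is larger gives $\int_{E^c}\max(q,\bar q)\,d\nu\le\tau(q)+\tau(\bar q)$.

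Write $u,w$ for values at $y$ and $u',w'$ for values at $y'$. Put $a=u+u'$, $b=w+w'$, and
\begin{equation}\label{eq:D}
D=F(u,u')-F(w,w')=\frac{2(uw'-u'w)}{ab}.
\end{equation}
On $E\times E$ we have $a,b\le2K$ and $uw'+u'w\ge\min(a,b)/(2K^3)$. Indeed, $uw'+u'w$ is at least $b/K$ if $u,u'\ge1/K$, at least $a/K$ if $w,w'\ge1/K$, and at least $K^{-2}$ in the remaining cases. So on $E\times E$,
\[
\big(\sqrt{uw'}-\sqrt{u'w}\big)^2\le\frac{(uw'-u'w)^2}{uw'+u'w}\le2K^5\min(a,b)D^2 .
\]
Adding and subtracting $\hat f$ in $D$ gives $\iint\min(a,b)D^2\,dR\,dR\le4\Lambda(q)+4\Lambda(\bar q)$. By Lagrange's identity,
\[
\int_Eq\,d\nu\int_E\bar q\,d\nu-\Big(\int_E\sqrt{q\bar q}\,d\nu\Big)^2=\frac12\iint_{E\times E}\big(\sqrt{uw'}-\sqrt{u'w}\big)^2dR\,dR\le4K^5\{\Lambda(q)+\Lambda(\bar q)\}.
\]
The product on the left is at least $1-2\tau(q)-2\tau(\bar q)$, and the square is at most $1-h^2(q,\bar q)$. This proves \eqref{eq:recover}.

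At each query $z$, select $s'\in\cS$ that minimizes $\Phi(q_{s'}(\cdot\,|\,z))$ to within $\gamma$, and output $\hat P(\cdot\,|\,z)=P_{s'}(\cdot\,|\,z)$. The selected score may vary with $z$. By \eqref{eq:recover}, $h^2(P_s,\hat P)\le2\Phi(q_s)+\gamma$ at every query. Now \eqref{eq:tau} and \eqref{eq:lambda} prove \eqref{eq:improve}.

\paragraph{Step 5: removing the initial estimator.}
For $k\in\{n,3n\}$, let
\[
r_k=\inf_{\hat P}\ \sup\ \frac{\EE h^2(P^*,\hat P)}{\inf_s\EE h^2(P^*,P_s)+\gamma(n)},
\]
where $\hat P$ uses $k$ observations and the supremum is over all distributions of $(Z,Y)$. We have $r_n\le1/\gamma<\infty$. Apply \eqref{eq:improve} to a nearly optimal $\tilde P$, use the triangle inequality, and take the infimum over $s$. This gives $r_{3n}\le(C/M)r_n+C_M$. Replacing $\PP$ by $\PP'$ does not increase the denominator, so Lemma~\ref{lem:dilute} gives $r_n\le12r_{3n}$. Choose a universal $M$ with $12C/M\le1/2$. Then $r_n\le24C_M$, which proves \eqref{eq:oracle}. \hfill$\square$

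\subsection{Proof of Theorem~\ref{thm:tv}}

Only the upper bound for $d=\infty$ needs proof. Let $P^*=P_s$ and fix $\epsilon>\cR^{\TV}_2(n)$. By Theorem~\ref{thm:main}, $\gamma\le C\cR_2(n)\le C\epsilon$. Keep the universal $M$ and $K$ chosen above, and put $\tau_1(q)=\int q\,\ind\{q>KR\}\,d\nu$.

From $2n$ observations we can construct $R$ with $\EE\tau_1(q_s)\le C\epsilon$. If $\Gamma\ge1/2$, this is \eqref{eq:cover} with $\tilde P$ the estimator in \eqref{eq:oracle}. Otherwise, \eqref{eq:degenerate} shows that any fixed $R=q_{s'}$ has $\tau_1(q_s)=0$.

Transform $n$ further observations as in Step~3. Given $R$, the pairs $(z_c,Y)$ are i.i.d.\ from a two-class problem with score $s$. Apply a two-class estimator with worst-case total variation risk at most $\epsilon$, and convert it to $\hat f$ as in the lower bound above. Define $\Lambda_1$ as $\Lambda$, with the absolute value in place of the square. Then $\EE\Lambda_1(q_s)\le2\epsilon$.

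Use the notation of Step~4, now with $E=\{\max(u,w)\le K\}$. On $E\times E$, \eqref{eq:D} gives $|uw'-u'w|\le K\min(a,b)|D|$. Outside $E\times E$ we use $|uw'-u'w|\le uw'+u'w$, together with $\int_{E^c}\max(q,\bar q)\,d\nu\le\tau_1(q)+\tau_1(\bar q)$. Since $u-w=\int(uw'-u'w)R(dy')$,
\[
2\,\TV(q,\bar q)\le\iint|uw'-u'w|\,dR\,dR\le2K\{\Lambda_1(q)+\Lambda_1(\bar q)\}+4\{\tau_1(q)+\tau_1(\bar q)\}.
\]
At each query, output a $P_{s'}$ that minimizes $K\Lambda_1+2\tau_1$ to within $\epsilon$. Its risk is at most $C\epsilon$. The mixture $\PP'$ also follows the model $P_s$, so Lemma~\ref{lem:dilute} gives $\cR^{\TV}_\infty(n)\le C\epsilon$. Let $\epsilon$ decrease to $\cR_2^{\TV}(n)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:bounds}}

Any family in Definition~\ref{def:gamma} with smallest squared distance $\delta^2$ satisfies $n\delta^2\le4\log m$, by the triangle inequality.

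(a) A threshold on $f_s$ can be absorbed into $t$, so $\{f_s\}$ has pseudo-dimension at most $v$. By Corollary~3 of \citet{haussler}, a $[0,1]$-valued class of pseudo-dimension $v$ has $L_1(\mu)$ packing numbers at most $e(v+1)(2e/\epsilon)^v$ at scale $\epsilon\le1$. The functions $(1+f_{s_k})/2$ are at $L_1(\mu)$ distance at least $\delta^2/4$ from each other. Hence $n\delta^2\le4v\log(C/\delta^2)$, so $\gamma\le C\frac vn\log(e+\frac nv)$, and Theorem~\ref{thm:main} applies.

For total variation, Theorem~\ref{thm:tv} lets us assume $d=2$. Write the data as pairs $(c_i,\xi_i)$ with $\xi_i\in\{\pm1\}$ and $\EE[\xi_i\,|\,c_i]=f_s(c_i)$. In the manner of \citet{yatracos}, let $\hat s$ minimize, to within $1/n$,
\[
G(s')=\sup_{s''\in\cS}\Big|\frac1n\sum_i(\xi_i-f_{s'}(c_i))\operatorname{sgn}\big(f_{s''}(c_i)-f_{s'}(c_i)\big)\Big| .
\]
Then $\frac1n\sum_i|f_{\hat s}(c_i)-f_s(c_i)|\le G(s)+G(\hat s)\le2G(s)+1/n$. For fixed $s$, the sets $\{f_{s''}>f_s\}$ and the sets $\{f_{s''}<f_s\}$ each form a class of VC dimension at most $v$. Symmetrization, Dudley's entropy integral and Haussler's bound give $\EE G(s)\le C\sqrt{v/n}$. They give the same bound for the expected supremum over $s'$ of the difference between the population and empirical means of $|f_{s'}-f_s|$. Hence $\cR_2^{\TV}(n)\le C\sqrt{v/n}$.

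(b) Let $\bar\mu$ be the average of the distributions of $(x,y)$ and $(x,y')$ under $\mu$. Since $\tanh$ is $1$-Lipschitz, $\|f_s-f_{s'}\|_\mu\le\|s-s'\|_{\bar\mu}$. Thus $n\delta^2\le4(A/\delta)^\alpha$, and $\gamma\le(4A^\alpha/n)^{2/(2+\alpha)}$.

(c) For $d=2$, the cross-entropy loss is $1$-Lipschitz in $s(x,y)-s(x,y')$. By symmetrization and contraction, an $\epsilon$-approximate empirical minimizer has expected excess loss at most $4\,\mathrm{Rad}_n(\cS)+\epsilon$. The excess loss is a Kullback--Leibler divergence, which dominates $h^2$. So $\cR_2(n)\le4\,\mathrm{Rad}_n(\cS)$, and Theorem~\ref{thm:main} applies. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:forest} and~\ref{thm:avg}}

We count configurations as in \citet{jin}. Suppose $\cS^{\rm forest}_{L,T}$ shatters $m$ comparisons, and let $N=T2^{L-1}$. Each of the fewer than $N$ internal nodes splits the $m$ inputs in at most $p(m+1)$ ways. The class of a leaf matters only through which of the at most $2m$ labels in the comparisons it equals, if any. Given these choices, the comparisons are $m$ affine inequalities in the $N$ weights, and they have at most $(m+1)^N$ patterns. So $2^m\le(p(2m+1)^3)^N$, which gives $m\le CN\log(2pN)$. Theorem~\ref{thm:forest} follows from Proposition~\ref{prop:bounds}(a).

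The class $\cS^{\rm avg}_{L,B}$ lies in $B$ times the convex hull of the tree scores with weights $\pm1$. On $n$ pairs $(x_i,y_i)$, those scores have at most $(2p(n+1)^2)^{2^{L-1}}$ configurations. Massart's finite class lemma gives $\mathrm{Rad}_n(\cS^{\rm avg}_{L,B})\le B\sqrt{2^L\log(2p(n+1)^2)/n}$. Theorem~\ref{thm:avg} follows from Proposition~\ref{prop:bounds}(c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nn}}

A network with $p$ connections has at most $p$ non-input nodes. Once the on/off states of its binary and ReLU nodes are fixed, its output and all pre-activations are polynomials of degree at most $p$ in the weights. The value of $\ind\{f_s(c)>0\}$ is therefore determined by the signs of at most $2p2^p+4^p\le3\cdot4^p$ such polynomials. By Corollary~2.1 of \citet{gj}, any $N\ge W$ polynomials of degree at most $p$ in $W$ variables have at most $(8epN/W)^W$ sign patterns. If $m\ge W$ comparisons are shattered, then
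\[
2^m\le(24e\,p\,4^pm/W)^W,
\]
so $m\le CWp$. Proposition~\ref{prop:bounds}(a) completes the proof. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Baraud and Chen(2020)]{bc}
Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

\bibitem[Barron and Cover(1991)]{barroncover}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37.

\bibitem[Ben-David et~al.(1995)]{bchl}
Ben-David, S., Cesa-Bianchi, N., Haussler, D., and Long, P. M. (1995). Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{Journal of Computer and System Sciences}, 50.

\bibitem[Bilodeau et~al.(2023)]{bfr}
Bilodeau, B., Foster, D. J., and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. \emph{Annals of Statistics}, 51.

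\bibitem[Birg\'e(1983)]{birge}
Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65.

\bibitem[Brukhim et~al.(2022)]{brukhim}
Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. (2022). A characterization of multiclass learnability. In \emph{FOCS}.

\bibitem[Chen et~al.(2025)]{coverage}
Chen, F., Huang, A., Golowich, N., Malladi, S., Block, A., Ash, J. T., Krishnamurthy, A., and Foster, D. J. (2025). The coverage principle: How pre-training enables post-training. arXiv:2510.15020.

\bibitem[Cortes et~al.(2016)]{cortes}
Cortes, C., Kuznetsov, V., Mohri, M., and Yang, S. (2016). Structured prediction theory based on factor graph complexity. In \emph{NeurIPS}.

\bibitem[Daniely and Shalev-Shwartz(2014)]{ds}
Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. In \emph{COLT}.

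\bibitem[Fishburn(1984)]{fishburn}
Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51.

\bibitem[Goldberg and Jerrum(1995)]{gj}
Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18.

\bibitem[Gutmann and Hyv\"arinen(2010)]{gh}
Gutmann, M. and Hyv\"arinen, A. (2010). Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In \emph{AISTATS}.

\bibitem[Hanneke and Shaeiri(2026)]{hs}
Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

\bibitem[Haussler(1995)]{haussler}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69.

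\bibitem[Jin(2022)]{jin}
Jin, Y. (2022). Upper bounds on the Natarajan dimensions of some function classes. arXiv:2209.07015.

\bibitem[Le~Cam(1973)]{lecam}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1.

\bibitem[Lei et~al.(2019)]{lei}
Lei, Y., Dogan, \"U., Zhou, D.-X., and Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 65.

\bibitem[Liang et~al.(2015)]{lrs}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}.

\bibitem[Ma and Collins(2018)]{mc}
Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In \emph{EMNLP}.

\bibitem[McFadden(1978)]{mcfadden}
McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}. North-Holland.

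\bibitem[Montasser(2026)]{montasser}
Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

\bibitem[Natarajan(1989)]{natarajan}
Natarajan, B. K. (1989). On learning sets and functions. \emph{Machine Learning}, 4.

\bibitem[Pabbaraju(2026)]{pabbaraju}
Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

\bibitem[Rakhlin et~al.(2017)]{rst}
Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23.

\bibitem[Sontag(1998)]{sontag}
Sontag, E. D. (1998). VC dimension of neural networks. In \emph{Neural Networks and Machine Learning}. Springer.

\bibitem[Yang and Barron(1999)]{yb}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27.

\bibitem[Yatracos(1985)]{yatracos}
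Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13.

\end{thebibliography}

\end{document}
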